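# Optimal Flush Schedules for Differentially Private Lazy Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch can be released privately at every time step without touching all of its cells. Holland's LazySketch holds recent counts in a hidden buffer and flushes one cell per row per step, in a fixed rotation. The rotation reveals nothing, but a sketch of width $w$ can lag behind its input by $w$. Flushing the fullest cell would remove the lag and expose the input.

We ask how small the lag can be when the schedule itself is differentially private. For $(\varepsilon,\delta)$-privacy and failure probability $\beta$, the answer is $\Theta(\min\{\varepsilon^{-1}\ln\frac{w}{\beta+\delta},\ 1/\delta\})$ on unbounded streams, provided the first term is at most $\sqrt w$. For small $\varepsilon$ and $\delta$, we show that the leading constant is $1$. The optimal schedule runs the exponential mechanism forever at the privacy cost of one selection. It yields purely private sketches that rewrite at most one cell per update and whose lag is of lower order than their noise.

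## 1 Introduction

Count-Min Sketch [6] and Count Sketch [4] estimate item frequencies from a $d\times w$ array of counters. An arrival touches only $d$ counters, so the width $w$ can grow without slowing the sketch.

This property is harder to keep under *continual observation*, where the sketch is visible at all times and its whole history must be differentially private. If only the touched counters changed, an observer would see where each item landed. The construction of Epasto et al. [13], called PunctualSketch in [17], therefore refreshes all $dw$ counters at every step.

Holland's LazySketch [17] instead accumulates arrivals in a hidden buffer and publishes one column per step, in round robin order. The price is an additive error of $w$, since a burst can wait a full rotation. No data-independent order does much better. Some cell is flushed in the first $b$ steps with probability at most $b/w$, and a burst may arrive at that cell.

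### 1.1 Our Solution

The order of flushes only has to be differentially private, so it may depend on the data. Call the number of unflushed arrivals in a cell its *backlog*. We study the following question.

> *What is the smallest backlog achievable by a differentially private schedule that flushes at most one of $w$ cells per step?*

Our schedule holds a lottery. A cell with backlog $c$ has weight $\Gamma e^{\varepsilon c}$, where $\Gamma$ is a secret exponential random variable that is redrawn whenever the cell is flushed. One arrival can influence many lotteries, but a single $\Gamma$ hides it in all of them.

Write $\Lambda=\ln\frac{w}{\beta+\delta}$, where $\beta$ is the probability that a given cell exceeds the backlog bound at a given time. We prove the following.

- **The optimal backlog** is $\Theta(\min\{\Lambda/\varepsilon,1/\delta\})$ when $\Lambda/\varepsilon\le\sqrt w$. If also $\delta\le\varepsilon/(12\ln^2w)$, it is $(1+o(1))\Lambda/\varepsilon$ as $w\to\infty$ and $\varepsilon\to0$ with $\varepsilon=w^{-o(1)}$ (Theorem 4).
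- **The bound can hold with certainty.** Taking $\beta=0$ replaces the worst-case delay $w$ of round robin by $O(\varepsilon^{-1}\ln(w/\delta))$, for all cells and all time (Theorem 3).
- **Approximate privacy does not remove the $\ln w$ term** until $\delta$ reaches about $\varepsilon/\ln w$. This differs from single-release histograms, where $\delta>0$ removes the dependence on the domain size.
- **LotterySketch** is a purely private sketch that changes at most one of its $dw$ public cells per step (Corollary 1).

The strongest earlier alternative is FastGaMe, due to Pagh and Sejer [20]. It has no delay, but it requires Gaussian noise and computes each answer from secret state. Our method works with any private counter and maintains an explicit public array. Table 1 compares the approaches.

| | Delay error | Update / query time | Cells changing per step | Supports pure privacy |
|---|---|---|---|---|
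| PunctualSketch [13] | $0$ | $dw$ / $d$ | $dw$ | yes |
| LazySketch [17] | $w$ | $d$ / $d$ | $d$ | yes |
| Tree noise on demand (see [20]) | $0$ | $d$ / $d\log T$ | $dw$, implicitly | yes |
| FastGaMe [20] | $0$ | $d$ / $d$ | $dw$, implicitly | no |
| LotterySketch | $\frac d\varepsilon\log T$ | $d$ / $d$ | $1$ | yes |

**Table 1.** Orders of magnitude on streams of length $T$, with $w,d,1/\varepsilon,1/\beta\le T^{O(1)}$. Times may be expected and amortized. Under pure privacy, the tree counters add noise $O(\frac d\varepsilon\log^2T)$.

### 1.2 Paper Outline

Section 2 collects background. Section 3 defines the scheduling problem and analyzes the lottery. Section 4 proves that it is optimal, and Section 5 applies it to frequency estimation. Section 6 discusses earlier work.

## 2 Preliminaries

### 2.1 Privacy

As in [17], the input stream is fixed independently of the algorithm's random choices.

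**Definition 1.** An online mechanism is $(\varepsilon,\delta)$-*differentially private* if, for all neighboring streams $X,X'$, every $T$, and every event $E$ determined by the first $T$ outputs,
$$\Pr\nolimits_X[E]\le e^\varepsilon\Pr\nolimits_{X'}[E]+\delta .$$
Privacy is *pure* when $\delta=0$.

**Fact 1** (Group privacy and composition [2, 12]).

1. If $X$ and $X'$ are joined by $k$ neighboring steps, then $\Pr_X[E]\le e^{k\varepsilon}\big(\Pr_{X'}[E]+\min\{k,1/\varepsilon\}\,\delta\big)$.
2. Under sequential composition, the parameters $\varepsilon$ add, and so do the parameters $\delta$.
3. For any $\delta\in(0,1)$, $d$ independent $\varepsilon$-private mechanisms are jointly $\big(d\varepsilon^2/2+\varepsilon\sqrt{2d\ln(1/\delta)},\ \delta\big)$-private.

### 2.2 Lazy Sketching

A linear sketch has hash functions $h_1,\dots,h_d$ into $[w]$. Item $x$ adds an increment to cell $(i,h_i(x))$ in each row $i$. The increment is $1$ for Count-Min and a hashed sign for Count Sketch. A query returns the minimum, or the sign-corrected median, of the item's $d$ cells.

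A lazy sketch applies these increments to a hidden array $P$ and publishes an array $O$ of private continual counters. To *flush* cell $(i,j)$, it feeds $P[i][j]$ to $O[i][j]$ and sets $P[i][j]$ to zero.

Running times refer to a real RAM with unit-cost arithmetic, floor, logarithm, exponential and uniform sampling.

**Fact 2** (Dynamic sampling [15, 18]). A list of $n$ positive weights can be stored in $O(n)$ words so that changing a weight, and sampling an index with probability proportional to its weight, each take $O(1)$ expected amortized time.

## 3 The Lottery Schedule

### 3.1 The Flush Scheduling Problem

We first isolate one row of the sketch, with $w\ge2$ cells.

**Problem 1** (Flush Scheduling). At time $t=1,2,\dots$, a schedule reads $x_t\in[w]\cup\{\bot\}$ and then outputs a cell $J_t\in[w]\cup\{\bot\}$ to flush. The symbol $\bot$ means no arrival or no flush. The *backlog* $c_j(t)$ is the number of arrivals to $j$ since its last flush, counted after $x_t$ is read and before $J_t$ is flushed.

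**Definition 2.** Two inputs to Problem 1 are *adjacent* if they differ at one position, where one of them holds $\bot$. A schedule is private if its output satisfies Definition 1 for adjacent inputs. Let $B^*(w,\varepsilon,\delta,\beta)$ be the least integer $b$ for which some $(\varepsilon,\delta)$-private schedule satisfies $\Pr[c_j(t)>b]\le\beta$ for every input, cell $j$ and time $t$.

Adjacency is the $1$-neighboring relation of [17], restricted to one arrival per step. Replacing one arrival by another takes two adjacent steps.

Our schedule has a rate $\eta>0$, an integer spacing $g\ge1$, and a cap $B\in\mathbb N\cup\{\infty\}$. Throughout, we assume
$$g\eta\le1/1200,\qquad\text{and we set}\qquad M=w/\eta,\qquad W_j=\Gamma_je^{\eta c_j}.$$

**Algorithm 1: Lottery$(w,\eta,g,B)$**

1. For each $j$, set $c_j\gets0$ and draw $\Gamma_j\sim\mathrm{Exp}(1)$.
2. For $t=1,2,\dots$:
   - If $x_t\ne\bot$, increment $c_{x_t}$. Set $J\gets\bot$.
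   - *Rotation.* If $t\equiv g\pmod{3g}$, let $J$ be the next cell in a fixed cyclic order.
   - *Overflow.* If $t\equiv2g\pmod{3g}$ and $\max_jc_j>B$, let $J$ be the cell of largest backlog. Ties go to the cell that reached this value first.
   - *Lottery.* If $t\equiv0\pmod{3g}$, set $J=j$ with probability $W_j/(M+\sum_iW_i)$. With the remaining probability, leave $J=\bot$.
   - Output $J$. If $J\ne\bot$, set $c_J\gets0$ and redraw $\Gamma_J\sim\mathrm{Exp}(1)$.

The lottery controls the backlog. The rotation prevents a small $\Gamma_j$ from persisting for too long. The overflow step is needed only for bounds that hold with certainty.

Each step takes $O(1)$ expected amortized time. The lottery uses Fact 2. The overflow step uses a sorted linked list of buckets of equal backlog, each kept in order of entry.

### 3.2 Properties

We establish privacy first.

**Theorem 1** (Lottery Privacy). *With $B=\infty$, Algorithm 1 is $\eta$-differentially private.*

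*Proof.* Let $X$ and $X'$ differ at time $t^*\le T$, with $x_{t^*}=\bot$ and $x'_{t^*}=j$. Fix an output sequence $\sigma=(\sigma_1,\dots,\sigma_T)$. Together with the input, it determines all backlogs. It also divides the history of each cell into *lifetimes*, which end at its flushes or at time $T$. Each lifetime has its own independent draw $\Gamma$.

If $\sigma$ disagrees with a deterministic step, it has probability zero under both inputs. Otherwise, writing $W_\bot=M$, its probability is
$$\mathbb E\prod_{\text{lottery times }t\le T}\frac{W_{\sigma_t}(t)}{M+\sum_iW_i(t)} .$$

The backlogs under $X$ and $X'$ differ only in the lifetime of $j$ that contains $t^*$. Let $t_1$ be its last time and $\mathcal L$ its set of lottery times. Let $\kappa=1$ if it ends with a lottery won by $j$, and $\kappa=0$ otherwise.

Condition on the draws of all other lifetimes. Put $a_t=e^{\eta c_j(t)}$ and $R_t=M+\sum_{i\ne j}W_i(t)$. The only factor that differs between the inputs is
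$$\mathbb E_\Gamma\Big[(\Gamma a_{t_1})^\kappa\prod_{t\in\mathcal L}\frac1{R_t+\Gamma a_t}\Big]=\int_{[0,\infty)^{\mathcal L}}e^{-\sum_tu_tR_t}\,\frac{a_{t_1}^{\kappa}}{\big(1+\sum_tu_ta_t\big)^{1+\kappa}}\,du. \tag{1}$$
Here we used $1/z=\int_0^\infty e^{-uz}du$ and $\mathbb E[\Gamma^\kappa e^{-A\Gamma}]=(1+A)^{-1-\kappa}$.

Passing from $X$ to $X'$ multiplies $a_t$ by $e^\eta$ for $t^*\le t\le t_1$ and changes nothing else. The numerator in (1) grows by exactly $e^{\kappa\eta}$. The denominator grows by a factor in $[1,e^{(1+\kappa)\eta}]$. So the integrand, and hence the probability of $\sigma$, changes by a factor in $[e^{-\eta},e^\eta]$. ∎

Bounding the backlog is harder, because many moderately heavy cells can crowd the heaviest one out of the lottery. We handle this by tracking the total weight truncated at every scale. Lemma 1 and Theorem 2 hold for every cap $B$.

**Lemma 1** (Largest Weight). *Let $p=1/(150g\eta)\ge8$. For every lottery time $t$ and integer $\ell\ge0$,*
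$$\Pr\big[\max\nolimits_jW_j(t)\ge2^\ell/\eta\big]\le4\,(2w)^p\,2^{-\ell(p-4)}.$$

*Proof.* Let $y_\ell=2^\ell/\eta$. Just before a lottery, define
$$z_\ell=M+\sum_j\min\{W_j,y_\ell\},\qquad\Psi=\sum_{\ell\ge0}16^{-\ell}z_\ell^p,\qquad D_\ell=16^{-\ell}y_\ell z_\ell^{p-1},\qquad S=\sum_{\ell\ge0}D_\ell .$$
Both series converge, since $z_\ell\le M+\sum_jW_j$. From $z_\ell\le2wy_\ell$ we get
$$S\ge\frac{\Psi}{2w},\qquad D_0\le\frac{(2M)^p}{2w}. \tag{2}$$
We condition on the current state and bound the expected value $\Psi^+$ of the potential at the next lottery.

*Steep levels.* Call $\ell\ge1$ *steep* if $z_\ell>(1+1/p)z_{\ell-1}$. Any other $\ell\ge1$ has $D_\ell\le\frac{2e}{16}D_{\ell-1}\le\frac12D_{\ell-1}$. Hence
$$\sum_{\ell\text{ steep}}D_\ell\ge S/2-D_0. \tag{3}$$

*Decrease.* Let $z_\ell^-\le z_\ell$ be $z_\ell$ with the winner's term deleted, if there is a winner. Suppose that $\ell$ is steep and that exactly $N$ cells have weight above $y_{\ell-1}$. Then
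$$Ny_{\ell-1}\ge z_\ell-z_{\ell-1}>z_{\ell-1}/p,$$
and in particular $N\ge1$. The other cells and $\bot$ have total weight $z_{\ell-1}-Ny_{\ell-1}$. So one of the $N$ cells wins with probability at least
$$\frac{Ny_{\ell-1}}{z_{\ell-1}}\ge\max\{1/p,\,u\},\qquad\text{where }u=\frac{y_{\ell-1}}{z_\ell}.$$
In that event, $(z_\ell^-)^p\le(1-u)^pz_\ell^p\le z_\ell^p/(1+pu)$. Since $\max\{1/p,u\}\cdot\frac{pu}{1+pu}\ge u/2$, we obtain
$$\mathbb E\,(z_\ell^-)^p\le z_\ell^p-\tfrac14y_\ell z_\ell^{p-1}\qquad\text{for steep }\ell. \tag{4}$$

*Increase.* Now fix any $\ell\ge0$ and condition also on the winner. Up to the next lottery, there are at most $3g$ arrivals and three new draws, including the winner's. Draw all three in advance, whether or not they are used.

An arrival takes a truncated total $z$ to at most $z+(e^\eta-1)\min\{y_\ell,z\}$. A draw $\Gamma$ takes it to at most $z+\Gamma$. Both bounds are increasing in $z$ and at least $z$. Applying them in turn, starting from $z_\ell^-$, therefore gives an upper bound that never falls below $z_\ell^-$.

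Put $r=\min\{1,y_\ell/z_\ell^-\}$. Each arrival multiplies this upper bound by at most $1+(e^\eta-1)r$, and each draw by at most $e^{\Gamma/z_\ell^-}$. Since $z_\ell^-\ge M\ge y_0\ge150p$, we have $p/z_\ell^-\le r/150$. Thus
$$\mathbb E\,(z_\ell^+)^p\le(z_\ell^-)^p\cdot\big(1+(e^\eta-1)r\big)^{3gp}\,(1-r/150)^{-3}.$$
The multiplier is convex in $r\in[0,1]$. It equals $1$ at $r=0$ and $e^{1/50}(150/149)^3<1.05$ at $r=1$. It is therefore at most $1+r/20$, and
$$\mathbb E\,(z_\ell^+)^p\le(z_\ell^-)^p+\tfrac1{20}y_\ell z_\ell^{p-1}. \tag{5}$$

*Drift.* Combining (2)–(5) gives
$$\mathbb E\,\Psi^+\le\Psi+\frac S{20}-\frac14\Big(\frac S2-D_0\Big)\le\Big(1-\frac1{32w}\Big)\Psi+\frac{(2M)^p}{8w}.$$
This recurrence preserves the bound $\mathbb E\Psi\le4(2M)^p$.

The bound also holds at the first lottery. There, each $z_\ell$ is at most $e^{3g\eta}$ times the sum of $M$ and $w+2$ independent draws. As $p/M\le1/(150w)$,
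$$\mathbb Ez_\ell^p\le e^{1/50}M^p(1-p/M)^{-(w+2)}\le2M^p.$$

Finally, a weight of at least $y_\ell$ forces $\Psi\ge2^{\ell(p-4)}\eta^{-p}$. The lemma follows from Markov's inequality. ∎

**Theorem 2** (Lottery Backlog). *There is an absolute constant $C$ such that, for every input, cell $j$, time $t$ and $\beta\in(0,1)$,*
$$\Pr[c_j(t)\ge b(\beta)]\le\beta,\qquad\text{where}\quad b(\beta)=\frac1\eta\ln\frac{w}{\eta^3\beta}+Cg\ln\frac w\beta .$$

*Proof.* A backlog grows by at most $3g$ before the first lottery or between two lotteries. It therefore suffices to treat a lottery time $t$ and add $3g$ to the result.

Take the least $\ell$ for which the bound in Lemma 1 is at most $\beta/2$, and let $Y=2^\ell/\eta$. Since $p\ge8$,
$$Y\le\frac2\eta\Big(\frac{8(2w)^p}{\beta}\Big)^{1/(p-4)}\le\frac{4w}\eta\Big(\frac{16w}\beta\Big)^{1200g\eta}. \tag{6}$$
It remains to bound the probability that $c_j(t)\ge b$ while $W_j(t)<Y$. This requires a small $\Gamma_j$. The current $\Gamma_j$ is not exponentially distributed, because small draws survive longer. We therefore sum over the time at which it was drawn.

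Let $s_0$ be the last time before $t$ at which the rotation flushes $j$, or $0$ if there is none. The initial draws take place at time $0$. For $s_0\le s<t$, let $m(s)$ be the number of arrivals to $j$ in $(s,t]$. The times with $m(s)=m$ form a fixed interval $I_m$. Let $n_m$ be the expected number of draws of $\Gamma_j$ in $I_m$.

We claim that $n_m\le4$. After the first draw in $I_m$, the backlog of $j$ stays at zero for the rest of $I_m$. Every later draw in $I_m$ is therefore caused by a lottery that $j$ wins with weight $\Gamma_j$. There are two kinds of such wins.

- *Wins with $\Gamma_j\le1$.* At most $w$ lotteries lie in $(s_0,t)$, so the expected number of these is at most $w/M\le1$.
- *Wins with $\Gamma_j>1$.* Each follows a distinct draw in $I_m$ that exceeded $1$, so the expected number of these is at most $n_m/e$.

Hence $n_m\le2+n_m/e$, which proves the claim.

If $c_j(t)=m$ and $W_j(t)<Y$, then some draw in $I_m$ was below $Ye^{-\eta m}$. The value of a draw is independent of everything that precedes it. Therefore
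$$\Pr[c_j(t)\ge b,\ W_j(t)<Y]\le\sum_{m\ge b}4Ye^{-\eta m}\le\frac{8Y}{\eta}e^{-\eta b}.$$
By (6), this is at most $\beta/2$ when $b\ge\eta^{-1}\ln\frac{64w}{\eta^2\beta}+1200g\ln\frac{16w}\beta$. Since $64\le1/\eta$, the theorem follows. ∎

A finite cap moves the failure probability from the backlog guarantee into $\delta$.

**Theorem 3** (Worst-Case Backlog). *Let $\delta\in(0,1)$ and $\Lambda=\ln(w/\delta)$. For a suitable finite $B$, Algorithm 1 is $(\eta,\delta)$-differentially private, and every backlog is always at most*
$$\frac\Lambda\eta+O\Big(g\Lambda+\frac1\eta\ln\frac\Lambda\eta\Big).$$

*Proof.* Let $B=\lceil(\eta^{-1}+Cg)\Lambda+C'\eta^{-1}\ln(\Lambda/\eta)\rceil$. As $g\le1/\eta$, we have $\ln(B+1)=O(\ln(C'\Lambda/\eta))$. A large enough absolute constant $C'$ therefore gives $B\ge b(\delta/(B+1))$.

*Privacy.* We reuse the notation of Theorem 1. Call $\sigma$ *safe* if the backlog of $j$ at time $t_1$, computed from $X'$ and $\sigma$, is at most $B$. For a safe $\sigma$, the two inputs agree on the cells above the cap, on their backlogs, and on when those backlogs were reached. So $\sigma$ is consistent with the deterministic steps under both inputs or under neither. The proof of Theorem 1 then shows that its two probabilities are within a factor $e^\eta$.

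If $\sigma$ is unsafe, then under either input the backlog of $j$ is at least $B$ at time $t^*$, or at one of the first $B$ arrivals to $j$ after $t^*$. These are at most $B+1$ fixed times. By Theorem 2, the unsafe outputs have probability at most $\delta$ under either input. This gives $(\eta,\delta)$-privacy.

*Backlog.* We use the averaging argument of Dietz and Sleator [8]. Give cell $j$ the *excess* $\max\{c_j-B,0\}/(3g)$, and add a dummy cell of excess $0$. Between overflow steps, arrivals add at most $1$ to the total excess, and flushes only remove excess. Each overflow step zeroes the largest excess.

Let $A_k$ be the mean of the $k$ largest excesses just after an overflow step. Then
$$A_k^{\rm new}\le A_{k+1}^{\rm old}+\frac1{k+1}\quad(k\le w),\qquad A_{w+1}=\frac w{w+1}A_w.$$
By induction on time, $A_k\le1+\sum_{i=k+1}^w1/i$ for all $k\le w$. Thus no backlog ever exceeds $B+3g(\ln w+2)$. ∎

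## 4 The Optimal Backlog

In this section, $w$ exceeds a sufficiently large absolute constant, and
$$0<\varepsilon\le1,\quad0\le\delta<1,\quad0\le\beta\le\tfrac14,\quad\beta+\delta>0,\quad\Lambda:=\ln\frac w{\beta+\delta}\le\varepsilon\sqrt w. \tag{7}$$
We read $1/0$ as $\infty$. For large $\delta$, a simpler schedule improves on the lottery.

**Lemma 2.** *If $\delta>0$, there is a $(0,\delta)$-private schedule whose backlog never exceeds $m=\lceil3/\delta\rceil$.*

*Proof.* Each cell draws a uniform threshold from $[m]$. It is flushed as soon as its backlog reaches the threshold, and it then draws a new one. Only the cell that receives an arrival can be flushed, so this is a valid schedule.

Let $X'$ have an extra arrival to $j$ at time $t^*$, and condition on the earlier outputs. The number $R$ of further arrivals needed to flush $j$ is uniform on $[r]$ for some $r$. Under $X$, the flush comes at the $R$-th arrival to $j$ after $t^*$. Under $X'$, it comes at the $(R-1)$-th, where the zeroth is the arrival at $t^*$.

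The conditional total variation distance is thus at most $1/r$, which is the conditional probability of a flush at $t^*$ under $X'$. So the unconditional distance is at most $\sup_{n\ge1}u_n$, where $u_n$ is the probability that the $n$-th arrival to a cell triggers a flush.

Set $u_0=1$ and $u_n=0$ for $n<0$. Then $u_n=\frac1m\sum_{i=1}^mu_{n-i}$ for $n\ge1$. This gives $u_n=(1+1/m)^{n-1}/m\le e/m\le\delta$ for $1\le n\le m$. Each later term is an average of earlier terms with positive index, so it obeys the same bound. ∎

For the lower bound, we place arrivals where a first flush is least likely and repeat this at finer and finer time scales. The construction adapts the interval-splitting argument of Cohen et al. [5].

**Lemma 3.** *Assume (7). Let $K\ge2$, $n\ge0$ and $1\le k\le2/\varepsilon$ be integers, and put $\rho=e^{k\varepsilon}/K$. If*
$$\Big(\frac{2\Lambda K^n}{\varepsilon w}+nke^{k\varepsilon}\delta\Big)\sum_{i=0}^n\rho^i\le\frac12, \tag{8}$$
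*then $B^*\ge nk+v$, where $v=\max\big\{0,\big\lfloor\frac1\varepsilon\ln\frac1{3(\beta+\delta/\varepsilon)}\big\rfloor\big\}$.*

*Proof.* Fix an $(\varepsilon,\delta)$-private schedule. Define $L_n=v+1$ and $L_i=K(L_{i+1}+k)$. Then $L_0\le K^n(v+1+2k)\le2\Lambda K^n/\varepsilon$.

Let $X_0$ be the input with no arrivals, and let $I_0=[1,L_0]$. At most $L_0$ flushes occur in $I_0$. Hence there is a cell $j$ whose first flush time $\tau$ satisfies
$$q_0:=\Pr\nolimits_{X_0}[\tau\in I_0]\le L_0/w.$$

Suppose we have an interval $I_i$ of length $L_i$ and an input $X_i$ with $ik$ arrivals, all to $j$ and all before $I_i$. Suppose also that $\Pr_{X_i}[\tau\in I_i]\le q_i$. Split $I_i$ into $K$ equal blocks, and choose a block $Q$ with $\Pr_{X_i}[\tau\in Q]\le q_i/K$.

Form $X_{i+1}$ by placing arrivals to $j$ in the first $k$ positions of $Q$, and let $I_{i+1}$ be the rest of $Q$. By group privacy,
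$$\Pr\nolimits_{X_{i+1}}[\tau\in Q]\le q_{i+1}:=\rho q_i+ke^{k\varepsilon}\delta .$$
The schedule is online, and the two inputs agree before $Q$. Therefore
$$\Pr\nolimits_{X_{i+1}}[\tau\le\max I_{i+1}]\le\Pr\nolimits_{X_i}[\tau\le\max I_i]+q_{i+1}.$$
Let $t=\max I_n$. Summing over $i$ and using (8), we get $\Pr_{X_n}[\tau\le t]\le\sum_{i=0}^nq_i\le1/2$.

Finally, place $v$ more arrivals to $j$ in $I_n$. If $v=0$, the event $\tau>t$ has probability at least $1/2>\beta$. If $v>0$, group privacy shows that its probability is at least
$$\tfrac12e^{-v\varepsilon}-\delta/\varepsilon\ \ge\ \tfrac32(\beta+\delta/\varepsilon)-\delta/\varepsilon\ >\ \beta .$$
On this event, $c_j(t)=nk+v$. ∎

**Theorem 4** (Optimal Backlog). *Assume (7). Then*
$$B^*(w,\varepsilon,\delta,\beta)=\Theta\Big(\min\Big\{\frac\Lambda\varepsilon,\frac1\delta\Big\}\Big).$$
*If also $\delta\le\varepsilon/(12\ln^2w)$, then*
$$B^*(w,\varepsilon,\delta,\beta)=\frac\Lambda\varepsilon\pm O\Big(\Lambda+\frac1\varepsilon\ln\frac\Lambda\varepsilon\Big).$$

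*Proof.* *Upper bounds.* Run Algorithm 1 with $g=1$ and $\eta=\min\{\varepsilon,1/1200\}$. Use Theorems 1 and 2 if $\beta\ge\delta$, and Theorem 3 otherwise. Since $\ln(w/\max\{\beta,\delta\})\le\Lambda+1$, the backlog is at most $\Lambda/\varepsilon+O(\Lambda+\varepsilon^{-1}\ln(\Lambda/\varepsilon))$. By (7), this is $O(\Lambda/\varepsilon)$. Lemma 2 supplies the bound $O(1/\delta)$.

*Sharp lower bound.* Take $K=3$ and $k=\lfloor\varepsilon^{-1}\ln3\rfloor$, so that $\rho\le1$. Let $n$ be the largest integer with $3^n\le\varepsilon w/(16\Lambda\ln w)$. By (7), $1\le n+1\le\ln w$. The left side of (8) is at most
$$\frac18+\frac{3.3\,\delta\ln^2w}{\varepsilon}\le0.4,$$
so Lemma 3 applies. The claim follows by adding
$$nk\ge\frac{\ln w-O(\ln(\Lambda/\varepsilon))}{\varepsilon}-\ln w\qquad\text{and}\qquad v\ge\frac1\varepsilon\ln\frac{\varepsilon}{3(\beta+\delta)}-1 .$$

*Lower bound for all $\delta$.* If $\delta>1/22$, the trivial bound $B^*\ge1$ suffices. Otherwise, take
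$$K=6,\qquad k=\Big\lfloor\min\Big\{\frac1\varepsilon,\frac1{22\delta}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\min\Big\{\log_6\frac{\sqrt w}{16},\frac1{22k\delta}\Big\}\Big\rfloor .$$
Then $k,n\ge1$ and $\rho<1/2$. Each term in the parentheses of (8) is at most $1/8$, so Lemma 3 applies.

If either minimum is attained by its second argument, then $nk\ge1/(44\delta)$. Otherwise $nk=\Omega(\varepsilon^{-1}\ln w)$. By (7), we also have $v\ge\max\{0,(\Lambda-2\ln w)/\varepsilon\}$. Together these give $nk+v=\Omega(\Lambda/\varepsilon)$. ∎

The lower bound uses the flush budget only to bound $q_0$. It therefore also holds for schedules that may flush many cells at once, provided they make at most $L$ flushes in expectation in the first $L$ steps, for every $L$.

## 5 Lazy Frequency Estimation

### 5.1 The Lottery Sketch

LotterySketch keeps the arrays $P$ and $O$ of Section 2.2 and the usual query rule. Row $i$ runs an independent copy of Algorithm 1, with $B=\infty$, on the input $h_i(x_1),h_i(x_2),\dots$. It flushes the cells that this copy outputs. The backlog counts arrivals regardless of their signs, so it bounds $|P[i][j]|$.

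We stagger the rows by starting row $i$ with $(i-1)\bmod g$ steps on the input $\bot$. At most $\lceil d/g\rceil$ cells are then flushed per step. Following [17], two item streams are neighbors if one item is replaced by another.

### 5.2 Properties

**Theorem 5** (LotterySketch Privacy). *Suppose that, for every fixed schedule, the $dw$ counters are jointly $(\varepsilon_0,\delta_0)$-private for inputs whose total $\ell_1$ difference is at most $2$ in each row. Then LotterySketch is $(\varepsilon_0+2d\eta,\delta_0)$-private. For every $\delta_1\in(0,1)$, it is also*
$$\big(\varepsilon_0+2d\eta^2+\eta\sqrt{8d\ln(1/\delta_1)},\ \delta_0+\delta_1\big)\text{-private}.$$

*Proof.* Fix the hash functions. Replacing an item moves each row's input by at most two adjacent steps. By Theorem 1, each row's schedule is $2\eta$-private.

The schedules never read the counters. We may therefore view the sketch as first releasing all schedules and then running the counters. For a fixed schedule, each item contributes $\pm1$ to at most one counter input per row. A replacement thus changes these inputs by at most $2$ per row in $\ell_1$. Both claims follow from Fact 1. ∎

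**Lemma 4** (LotterySketch Utility). *Let $\gamma$ be the largest error of any counter during a stream of length $T$. With probability at least $1-\beta$, every estimate at every time is within*
$$\gamma+b\big(\beta/(dT)\big)$$
*of the estimate of the non-private sketch with the same hash functions. Apart from the counters, the sketch uses $O(dw)$ words and $O(d)$ expected amortized time per update.*

*Proof.* A backlog increases only when its cell receives an arrival. Apply Theorem 2 to the $dT$ arrivals across all rows, and take a union bound. On the resulting event, every cell of $O$ is always within $\gamma+b(\beta/(dT))$ of the corresponding non-private cell. The minimum and the median are $1$-Lipschitz in the maximum norm, which gives the error bound. The time and memory bounds follow from Section 3.1. ∎

**Corollary 1.** *For $\varepsilon\le1$ and $T\ge2$, there are $\varepsilon$-private versions of Count-Min Sketch and Count Sketch that change at most one public cell per step. Updates take $O(d)$ expected amortized time, and a query reads $d$ public values. For every $\beta\in(0,1/2)$, with probability at least $1-\beta$, all estimates at all times are within*
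$$O\Big(\frac d\varepsilon\log T\log\frac T\beta+\frac d\varepsilon\log\frac{wd}\varepsilon\Big)$$
*of the non-private estimates.*

*Proof.* Take $g=d$ and $\eta=\varepsilon/(1200d)$. Use binary tree counters [3, 10] with $H=\lceil\log_2(T+1)\rceil$ levels and Laplace noise of scale $\lambda=4dH/\varepsilon$. They maintain their current values in $O(1)$ amortized time. The tree nodes have total $\ell_1$ sensitivity at most $2dH$, so Theorem 5 applies with $\varepsilon_0=\varepsilon/2$ and $\delta_0=0$.

Condition on the schedules. At most $T$ values are published, each containing at most $H$ independent noise terms $Z$. Since $\mathbb Ee^{Z/(2\lambda)}=4/3$, a Chernoff bound and a union bound give $\gamma\le2\lambda(H+\ln(4T/\beta))$ with probability at least $1-\beta/2$. Now apply Lemma 4 with failure probability $\beta/2$. ∎

With $d=1$ and the identity hash, Corollary 1 gives a continual histogram. For $w\le T^{O(1)}$ and $\varepsilon\ge T^{-1/2}$, its expected maximum error is $O(\varepsilon^{-1}\log^2T)$. Harrison and Leeman [16] prove that every $\varepsilon$-private counter has expected maximum error $\Omega(\varepsilon^{-1}\log^2(\varepsilon T))$ on some input, when $\varepsilon\le1$ and $\varepsilon T$ is large. In this range, one write per step therefore attains the optimal order of error among all mechanisms.

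## 6 Prior Work

The buffered architecture is due to Holland [17], who builds on Epasto et al. [13]. One advantage of round robin is that each counter receives only about $T/w$ updates, whereas we provision for $T$. When $w\le\sqrt T$, this changes the noise bound by only a constant factor. Pagh and Sejer [20] avoid buffering altogether by using Brownian bridges to sample Gaussian tree noise at query time.

The closest precedent for data-dependent flushing is the private partition of Dwork, Naor, Reingold and Rothblum [11]. It closes segments of a single stream using a noisy threshold that is refreshed after each segment. Running it in every cell gives backlog $O(\varepsilon^{-1}\log(wT/\beta))$, but allows many cells to close in the same step.

Our lottery is the exponential mechanism [19], with $\Gamma_j$ in the role of the noisy threshold. Durfee [9] derived closed-form output probabilities for a threshold test with Gumbel noise. Identity (1) is a version of that calculation for competing cells.

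Without privacy, Problem 1 is a cup-flushing game. Dietz and Sleator [8] analyzed the greedy rule, and Dietz and Raman [7] studied randomized rules. Bender, Farach-Colton and Kuszmaul [1] used random offsets in cup games. Gong and Kiyavash [14] measured the leakage of schedulers by mutual information and showed that serving the longest queue reveals the arrival process.

Cohen, Lyu, Nelson, Sarlós and Stemmer [5] showed that online threshold monitoring has an $\Omega(\log T)$ barrier even under approximate privacy. Lemma 3 takes its nested intervals from that work. Here the flush budget takes the place of a ban on false alarms, and we tune the construction to match the leading constant of the upper bound.

## 7 Conclusion

The additive $w$ in LazySketch comes from using a data-independent schedule. A private schedule with the same flush budget achieves backlog $\Theta(\min\{\Lambda/\varepsilon,1/\delta\})$, and this is optimal in the range (7).

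The leading constant is determined for adjacent inputs as $\varepsilon\to0$ with small $\delta$. It remains open for fixed $\varepsilon$. Under replacement, our bounds place it between $1$ and $2$. We have not optimized the constants in the lower-order terms or evaluated the method experimentally.

## References

1. M. Bender, M. Farach-Colton, W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. STOC 2019.
2. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
3. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
4. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
5. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
6. G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.
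7. P. Dietz, R. Raman. Persistence, amortization and randomization. SODA 1991.
8. P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.
9. D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177, 2023.
10. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
11. C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
12. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
13. A. Epasto, J. Mao, A. Muñoz Medina, V. Mirrokni, S. Vassilvitskii, P. Zhong. Differentially private continual releases of streaming frequency moment estimations. ITCS 2023.
14. X. Gong, N. Kiyavash. Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers. arXiv:1403.1276, 2014.
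15. T. Hagerup, K. Mehlhorn, J. I. Munro. Maintaining discrete probability distributions optimally. ICALP 1993.
16. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
17. R. Holland. Faster differentially private sketches under continual observation. arXiv:2507.03361, 2025. Also circulated as *Scalable differentially private sketches under continual observation*.
18. Y. Matias, J. S. Vitter, W.-C. Ni. Dynamic generation of discrete random variates. Theory of Computing Systems, 2003.
19. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
20. R. Pagh, S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.
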